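\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\mH}{\mathsf{H}}
\newcommand{\tth}{\tilde\theta}
\newcommand{\hth}{\hat\theta}

\title{Recursive Confidence Regions: A Short Proof of Consistency and Quasi-Asymptotic Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

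{\footnotesize
\noindent\begin{tabular}{l p{330pt}}
\hline\\[-.5em]
\textsc{Abstract}: &
Bielecki, Chen and Cialenco construct recursive confidence regions for the parameter of an ergodic Markov chain. Their main theorem says that the center of these regions is a weakly consistent, quasi-asymptotically linear estimator. We prove this theorem from one Taylor estimate and two telescoping sums, without the ODE method of stochastic approximation. The proof uses only a part of the original hypotheses, and it gives almost sure convergence in place of convergence in probability.\\[.5em]
\textsc{Keywords}: & recursive estimation; confidence regions; ergodic Markov chains; projected stochastic approximation; quasi-asymptotic linearity.\\
\textsc{MSC2010}: & 62M05, 62F12, 62F25, 62L20.\\[.5em]
\hline
\end{tabular}}

\section{Introduction}

Consider a stationary ergodic Markov chain whose transition density is known up to a parameter $\theta^*$ in a compact box $\bT\subset\bR^d$. The chain is observed one step at a time, and we wish to maintain a confidence region for $\theta^*$ without storing the past. Regions of this kind are used in adaptive robust control \cite{BCCCJ19}, where dynamic programming requires a recursively updated state.

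Such a construction was given by Bielecki, Chen and Cialenco \cite{BCC17}. They run a projected stochastic approximation $\tth$, correct it recursively to obtain an estimator $\hth$, and place an ellipsoid around $\hth$. The asymptotic theory rests on their Theorem~3.7: $\hth$ is weakly consistent and quasi-asymptotically linear. Our goal is a simpler proof of that theorem.

Correcting a preliminary estimator by one scoring step is a classical idea \cite{LeC56}. It is applied to Markov sequences in \cite{KM16}, and to projected stochastic gradient descent with i.i.d.\ data in \cite{BE23}. Those papers treat other estimators under other hypotheses, and the only proof of the theorem known to us is the original one. The two proofs compare as follows.

In \cite{BCC17}, convergence of $\tth$ is obtained from a general theorem of the ODE method \cite[Theorem~6.1.1]{KY03} and from the limit sets of a projected differential equation. A separate argument gives the mean square rate. Then the score is expanded using third derivatives of the likelihood, and a double sum is rearranged. We keep the plan of first controlling $\tth$ and then linearizing the score, but we need much less to carry it out.
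\begin{itemize}
\item A single one-step inequality gives both a rate and almost sure convergence for $\tth$. No differential equation appears, and no convergence theorem for stochastic approximation is invoked.
\item A single one-step identity gives the expansion of $\hth$. The gain and the projection terms disappear at once, and third derivatives are not used.
\item Assumptions R0, R3, R5 and R8 of \cite{BCC17} are not needed, nothing is assumed in their place, and the limits in the theorem hold almost surely.
\end{itemize}

One step is supplied here that is missing from \cite{BCC17}. The variance bound R6 is assumed there at deterministic parameter values, but it is applied at $\tth_{n-1}$, which depends on the current state of the chain. Rather than strengthen R6, we interpolate the score on a geometric grid (Lemma~\ref{lem:split}).

Several of our devices are borrowed. The telescoping estimate for $\tth$ is the classical one for strongly convex stochastic gradient descent; see \cite{HAK07} and \cite[Section~3.1]{LSB12}. The supermartingale step follows Robbins and Siegmund \cite{RS71}. Accumulating linearized estimating functions, which is what $\hth$ does, is the idea behind aggregated and online estimating equations \cite{LX11,SWWYC16,LCS25}.

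Section~\ref{sec:pre} lists the assumptions. Section~\ref{sec:point} defines the two estimators and states the theorem. Section~\ref{sec:conf} draws the consequences for confidence regions, and Section~\ref{sec:ex} gives an example. The Appendix recalls four textbook limit theorems and contains the proof of the main result.

\section{Preliminaries}\label{sec:pre}

Let $\bT\subset\bR^d$ be a compact hyperrectangle of diameter $D$, with $\theta^*$ in its interior. Let $Z=\{Z_n,\,n\ge0\}$ be a real valued process with natural filtration $(\sF_n)$ and possible laws $\bP_\theta$, $\theta\in\bT$. We write $\bP$ and $\E$ for $\bP_{\theta^*}$ and $\E_{\theta^*}$. Vectors carry the Euclidean norm and matrices the operator norm. The letter $C$ denotes finite constants that do not depend on $n$.

\medskip\noindent\textbf{Assumption M.} Under each $\bP_\theta$, $Z$ is a time homogeneous Markov chain with a positive transition density $p_\theta(x,y)$. Under $\bP$ it is stationary and ergodic.

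\medskip
With $\nabla$ and $\mH$ denoting the gradient and the Hessian in $\theta$, put
\begin{gather*}
\psi_n(\theta)=\nabla\log p_\theta(Z_{n-1},Z_n),\qquad
\Psi_n(\theta)=\mH\log p_\theta(Z_{n-1},Z_n),\\
b_n(\theta)=\E[\psi_n(\theta)\mid\sF_{n-1}].
\end{gather*}
Throughout we assume M and the following conditions. Each is contained in the condition of \cite{BCC17} that has the same label.

\begin{itemize}
\item[R1.] For all $x,y$, the map $\theta\mapsto p_\theta(x,y)$ is twice continuously differentiable. Moreover, $\int\nabla p_\theta(x,y)\,dy=0$ and $\int\mH p_\theta(x,y)\,dy=0$.
\item[R2.] $\psi_1(\theta)$ and $\Psi_1(\theta)$ are integrable for each $\theta\in\bT$.
\item[R4.] There are $K_1,K_2,K_3>0$ such that, for each $\theta,t\in\bT$ and $n\ge1$, almost surely,
\begin{align}
(\theta-\theta^*)^Tb_n(\theta)&\le-K_1\|\theta-\theta^*\|^2,\label{K1}\\
\|b_n(\theta)-b_n(t)\|&\le K_2\|\theta-t\|,\label{K2}\\
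\E[\|\Psi_n(\theta)-\Psi_n(t)\|\mid\sF_{n-1}]&\le K_3\|\theta-t\|.\label{K3}
\end{align}
\item[R6.] $\sup_{\theta\in\bT}\E\|\psi_1(\theta)-b_1(\theta)\|^2<\infty$.
\item[R7.] $I(\theta)=\E_\theta[\psi_1(\theta)\psi_1(\theta)^T]$ is finite, positive definite and continuous on $\bT$.
\end{itemize}

Three consequences will be used:
\begin{equation}\label{basic}
b_n(\theta^*)=0,\qquad \E\Psi_1(\theta^*)=-I(\theta^*),\qquad
\sup_{n\ge1,\ \theta\in\bT}\E\|\psi_n(\theta)\|^2<\infty.
\end{equation}
For the first two, integrate $\psi=\nabla p/p$ and $\Psi+\psi\psi^T=\mH p/p$ at $\theta^*$ against $p_{\theta^*}(x,y)\,dy$, and use R1. The third follows from R6 and stationarity, because $\|b_n(\theta)\|\le K_2D$ by \eqref{K2}.

\begin{remark}\label{rem:random}
R4 remains true when $\theta$ and $t$ are $\sF_{n-1}$-measurable. Indeed, conditioning on $\sF_{n-1}$ means integrating against $p_{\theta^*}(Z_{n-1},y)\,dy$ with such arguments held fixed, so we only need an exceptional set that is independent of the parameters. Off one null set, R4 holds on a countable dense subset of $\bT$, and $\psi_n(\theta^*)$, $\Psi_n(\theta^*)$ are integrable in $y$. Fatou's lemma extends \eqref{K3} to all of $\bT$. The integral of $\|\Psi_n(\theta)\|$ is then bounded in $\theta$, so $b_n$ is continuous, and \eqref{K1}, \eqref{K2} extend too.
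\end{remark}

\section{Recursive point estimators}\label{sec:point}

Both estimators below are those of \cite{BCC17}.

\subsection{Base point estimator}

Fix $\tth_0\in\bT$ and $\beta$ with $\beta K_1>1/2$, and let $\Pi$ be the Euclidean projection onto $\bT$. Define $\tth_n$ and the projection term $J_n$ by
\begin{equation}\label{base}
\tth_n=\Pi\Big(\tth_{n-1}+\frac\beta n\psi_n(\tth_{n-1})\Big)
=\tth_{n-1}+\frac\beta n\big(\psi_n(\tth_{n-1})+J_n\big),\qquad n\ge1.
\end{equation}
We write $\Delta_n=\tth_n-\theta^*$ and $a_n=\E\|\Delta_n\|^2$.

\begin{proposition}\label{prop:base}
We have $a_n\le Cn^{-1}\log^{d+1}(2n)$ for $n\ge1$, and $\tth_n\to\theta^*$ almost surely.
\end{proposition}

The proof is in Appendix~\ref{sec:tech}. The auxiliary Proposition~3.4 of \cite{BCC17} states this rate without the logarithms. We neither use nor reprove that sharper bound.

\subsection{Quasi-asymptotically linear estimator}

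Starting from $I_0=0$ and $\Gamma_0=0$, set for $n\ge1$
\begin{equation}\label{hat}
\begin{aligned}
nI_n&=(n-1)I_{n-1}+\Psi_n(\tth_{n-1}),\\
n\Gamma_n&=(n-1)\Gamma_{n-1}+\psi_n(\tth_{n-1})+\beta I_n\big(\psi_n(\tth_{n-1})+J_n\big),\\
\hth_n&=I^{-1}(\tth_n)\,(\Gamma_n-I_n\tth_n).
\end{aligned}
\end{equation}

\begin{definition}[\cite{BCC17}]\label{def:qal}
The estimator $\hth$ is \emph{quasi-asymptotically linear} if
\begin{equation}\label{qal}
\hth_n-\vartheta_n=\frac{G_n}{n}\sum_{i=1}^n\psi_i(\theta^*)+\varepsilon_n,\qquad n\ge1,
\end{equation}
for adapted processes $G,\vartheta,\varepsilon$ such that, in probability, the matrices $G_n$ converge, $\vartheta_n\to\theta^*$, and $\sqrt n\,\varepsilon_n\to0$.
\end{definition}

Any consistent estimator meets this definition with $\vartheta=\hth$, $G=0$ and $\varepsilon=0$. The substance of \cite[Theorem~3.7]{BCC17} therefore lies in the particular $G$ and $\vartheta$ produced by its proof, and we include them in the statement.

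\begin{theorem}\label{th:main}
Assume M, R1, R2, R4, R6 and R7. Put
\[
G_n=I^{-1}(\tth_n),\qquad \vartheta_n=-G_nI_n\theta^*,
\]
and define $\varepsilon_n$ by \eqref{qal}. Then, almost surely,
\[
G_n\to I^{-1}(\theta^*),\qquad \vartheta_n\to\theta^*,\qquad
\sqrt n\,\varepsilon_n\to0,\qquad \hth_n\to\theta^*.
\]
In particular, $\hth$ is weakly consistent and quasi-asymptotically linear.
\end{theorem}

The proof is in Appendix~\ref{sec:tech}. For $\theta\in\bR^d$, let $U_n(\theta)=n(\hth_n-\theta)^TI(\tth_n)(\hth_n-\theta)$.

\begin{corollary}\label{cor:clt}
We have $\sqrt n(\hth_n-\vartheta_n)\xrightarrow{d}\mathcal N(0,I^{-1}(\theta^*))$ and $U_n(\vartheta_n)\xrightarrow{d}\chi^2_d$.
\end{corollary}

\begin{proof}
By \eqref{basic}, the $\psi_i(\theta^*)$ are stationary ergodic martingale differences with covariance $I(\theta^*)$. Apply the central limit theorem (L4) of Appendix~\ref{sec:limit} and Slutsky's theorem to \eqref{qal}. The second claim follows from the first, since $I(\tth_n)\to I(\theta^*)$.
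\end{proof}

\section{Recursive construction of confidence regions}\label{sec:conf}

Fix $\alpha\in(0,1)$, let $\kappa$ be the $(1-\alpha)$-quantile of $\chi^2_d$, and put
\[
\cT_n=\{\theta\in\bT:\ U_n(\theta)<\kappa\}.
\]
This set is a function of $(n,\tth_n,I_n,\Gamma_n)$, which \eqref{base} and \eqref{hat} update using only $Z_{n-1}$ and $Z_n$. In \cite{BCC17} it is described by the $2d$ \emph{extreme points} $\hth_n\pm\sqrt{\kappa/n}\,(L_n^T)^{-1}e_j$, where $I(\tth_n)=L_nL_n^T$ is the Cholesky factorization and $(e_j)$ is the standard basis. The next statement contains Propositions~4.2 and~4.3 of that paper.

\begin{proposition}
The sets $\cT_n$ are convex, and $\bP(\vartheta_n\in\cT_n)\to1-\alpha$. Almost surely, $\cT_n\to\{\theta^*\}$ in the Hausdorff metric and all $2d$ extreme points converge to $\theta^*$.
\end{proposition}

\begin{proof}
The set $\cT_n$ is the intersection of an ellipsoid and a box. Since $\theta^*$ is an interior point, almost surely $\vartheta_n$ and $\hth_n$ lie in $\bT$ for all large $n$. Hence the limit of the probabilities follows from Corollary~\ref{cor:clt}, and $\cT_n$ is eventually nonempty. Every $\theta$ with $U_n(\theta)\le\kappa$, including each extreme point, satisfies
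\[
\|\theta-\theta^*\|\le\|\hth_n-\theta^*\|+\sqrt{\kappa\|G_n\|/n}.
\]
The right side tends to zero almost surely by Theorem~\ref{th:main}.
\end{proof}

\begin{remark}
As in \cite{BCC17}, the point covered with probability close to $1-\alpha$ is $\vartheta_n$. To cover $\theta^*$ itself, move the center to $\check\theta_n=\tth_n-I_n^{-1}\Gamma_n$. The proof of Theorem~\ref{th:main} shows that $I_n\to-I(\theta^*)$ almost surely, so $\check\theta_n$ is defined for large $n$, and
\[
\check\theta_n-\theta^*=-I_n^{-1}I(\tth_n)(\hth_n-\vartheta_n),\qquad -I_n^{-1}I(\tth_n)\to\mathrm{Id}.
\]
Thus Corollary~\ref{cor:clt} holds with $(\check\theta_n,\theta^*)$ in place of $(\hth_n,\vartheta_n)$.
\end{remark}

\section{Example}\label{sec:ex}

Let $Z$ be a stationary Gaussian autoregression of order one with known variance $\sigma^2$, known correlation $\rho\in(-1,1)$ and unknown mean $\theta$. Then
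\[
\psi_n(\theta)=c\Big(\frac{Z_n-\rho Z_{n-1}}{1-\rho}-\theta\Big),\qquad c=\frac{1-\rho}{(1+\rho)\sigma^2}.
\]
The assumptions hold with $K_1=c$, and $I(\theta)=-I_n=c$, so $\vartheta_n=\theta^*$. The score is affine in $\theta$, so the remainders in identity \eqref{identity} below vanish, and
\[
\hth_n=\frac1n\sum_{i=1}^n\frac{Z_i-\rho Z_{i-1}}{1-\rho}.
\]
This is the unconstrained maximum likelihood estimator given $Z_0$, whatever the values of $\beta$, $\tth_0$ and $J_i$.

\appendix
\section{Appendix}

\subsection{Limit theorems}\label{sec:limit}

We use the following classical facts. The last one is needed only for Corollary~\ref{cor:clt}.
\begin{itemize}
\item[(L1)] (Doob.) A supermartingale that is bounded in $L^1$ converges almost surely.
\item[(L2)] (Kronecker's lemma.) If $r>0$ and $\sum_nn^{-r}\E\|\xi_n\|<\infty$, then $\sum_nn^{-r}\xi_n$ converges almost surely, and hence $n^{-r}\sum_{i\le n}\xi_i\to0$ almost surely.
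\item[(L3)] (Birkhoff.) If $g(Z_0,Z_1)$ is integrable, then $n^{-1}\sum_{i\le n}g(Z_{i-1},Z_i)\to\E g(Z_0,Z_1)$ almost surely.
\item[(L4)] (\cite{Bil61,Ibr63}, with the Cram\'er--Wold device.) If $(\xi_i)$ is a stationary ergodic sequence of square integrable martingale differences in $\bR^d$, then $n^{-1/2}\sum_{i\le n}\xi_i\xrightarrow{d}\mathcal N(0,\E\xi_1\xi_1^T)$.
\end{itemize}

\subsection{Technical supplement}\label{sec:tech}

The error made by linearizing the score at $\theta$ is
\begin{align*}
R_n(\theta,t)&:=\psi_n(\theta)+\Psi_n(\theta)(t-\theta)-\psi_n(t)\\
&\phantom{:}=\int_0^1\big[\Psi_n(\theta)-\Psi_n(\theta+s(t-\theta))\big](t-\theta)\,ds.
\end{align*}
By \eqref{K3} and Remark~\ref{rem:random}, for all $\sF_{n-1}$-measurable $\theta,t$ with values in $\bT$,
\begin{equation}\label{taylor}
\E[\|R_n(\theta,t)\|\mid\sF_{n-1}]\le K_3\|t-\theta\|^2.
\end{equation}

The only purpose of the next lemma is to carry R6 over to the random point $\tth_{n-1}$. If one grants that $\E\|\psi_n(\tth_{n-1})\|^2$ is bounded, as is done in \cite{BCC17}, the lemma holds trivially with $Y_n=0$.

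\begin{lemma}\label{lem:split}
For each $\eta>0$ we can write $\psi_n(\tth_{n-1})=X_n+Y_n$, where $X_n,Y_n$ are $\sF_n$-measurable and, with $C$ depending on $\eta$,
\[
\E\|X_n\|^2\le C\log^d(2n),\qquad \E\|Y_n\|\le K_3\big(\eta^2a_{n-1}+4d/n^2\big).
\]
\end{lemma}

\begin{proof}
Divide $\bT$ into boxes by cutting in each coordinate at the distances $(1+\eta)^k/n$, $k=0,1,\dots$, on both sides of $\theta^*$. The set $V$ of all vertices has at most $C\log^d(2n)$ elements. A box containing $\tth_{n-1}$ has $j$th side at most $\max(\eta|\Delta_{n-1}^j|,2/n)$, so its squared diameter is at most $\eta^2\|\Delta_{n-1}\|^2+4d/n^2$.

Write $\tth_{n-1}=\sum_{t\in V}\lambda_tt$ as a convex combination of the vertices of such a box, using the weights of multilinear interpolation. These weights are $\sF_{n-1}$-measurable. Put $X_n=\sum_t\lambda_t\psi_n(t)$. Then $\|X_n\|^2\le\sum_{t\in V}\|\psi_n(t)\|^2$, and \eqref{basic} gives the first bound. Since $\sum_t\lambda_t(t-\tth_{n-1})=0$, we have $Y_n=\sum_t\lambda_tR_n(\tth_{n-1},t)$, and \eqref{taylor} gives the second.
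\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:base}}]
Apply the lemma with $\eta>0$ defined by $4\beta DK_3\eta^2=2\beta K_1-1$. As $\Pi$ is $1$-Lipschitz with values in $\bT$, the function $x\mapsto\|\Pi x-\theta^*\|^2$ is $2D$-Lipschitz and at most $\|x-\theta^*\|^2$. Therefore
\begin{equation}\label{step}
\begin{aligned}
\|\Delta_n\|^2&\le\Big\|\Delta_{n-1}+\frac\beta nX_n\Big\|^2+\frac{2\beta D}{n}\|Y_n\|\\
&\le\|\Delta_{n-1}\|^2+\frac{2\beta}{n}\Delta_{n-1}^T\psi_n(\tth_{n-1})+\delta_n,
\end{aligned}
\end{equation}
where $\delta_n=\beta^2\|X_n\|^2/n^2+4\beta D\|Y_n\|/n$. By the lemma,
\begin{equation}\label{delta}
\E\delta_n\le\frac{2\beta K_1-1}{n}\,a_{n-1}+\frac{C\log^d(2n)}{n^2}.
\end{equation}
By \eqref{K1}, the middle term in the last line of \eqref{step} has conditional mean at most $-2\beta K_1\|\Delta_{n-1}\|^2/n$ given $\sF_{n-1}$. Taking expectations and multiplying by $n$, we get
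\[
na_n\le(n-1)a_{n-1}+\frac{C\log^d(2n)}{n}.
\]
This telescopes to $na_n\le C\log^{d+1}(2n)$.

Now \eqref{delta} shows that $\sum_n\E\delta_n<\infty$. So, by \eqref{step}, $\|\Delta_n\|^2-\sum_{i\le n}\delta_i$ is a supermartingale bounded in $L^1$. By (L1), $\|\Delta_n\|^2$ converges almost surely, and the limit is zero because $a_n\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Let $W_n=n(\Gamma_n-I_n\Delta_n)$, so that $W_0=0$ and $\hth_n-\vartheta_n=G_nW_n/n$. By \eqref{base}, the last term in the recursion for $n\Gamma_n$ equals $nI_n(\Delta_n-\Delta_{n-1})$. Hence
\begin{align*}
W_n&=(n-1)\Gamma_{n-1}+\psi_n(\tth_{n-1})-nI_n\Delta_{n-1}\\
&=W_{n-1}+\psi_n(\tth_{n-1})-\Psi_n(\tth_{n-1})\Delta_{n-1}\\
&=W_{n-1}+\psi_n(\theta^*)+R_n(\tth_{n-1},\theta^*).
\end{align*}
This telescopes to \eqref{qal}, with
\begin{equation}\label{identity}
\varepsilon_n=\frac{G_n}{n}\sum_{i=1}^nR_i(\tth_{i-1},\theta^*).
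\end{equation}
By \eqref{taylor}, \eqref{K3} and Proposition~\ref{prop:base},
\begin{align*}
\sum_nn^{-1/2}\,\E\|R_n(\tth_{n-1},\theta^*)\|&\le K_3\sum_nn^{-1/2}a_{n-1}<\infty,\\
\sum_nn^{-1}\,\E\|\Psi_n(\tth_{n-1})-\Psi_n(\theta^*)\|&\le K_3\sum_nn^{-1}\sqrt{a_{n-1}}<\infty.
\end{align*}

All the limits that follow are almost sure. Proposition~\ref{prop:base} and R7 give $G_n\to I^{-1}(\theta^*)$. The first series and (L2) give $\sqrt n\,\varepsilon_n\to0$. The second series, (L2), (L3) and \eqref{basic} give
\[
I_n=\frac1n\sum_{i=1}^n\Psi_i(\tth_{i-1})\to\E\Psi_1(\theta^*)=-I(\theta^*),
\]
and so $\vartheta_n\to\theta^*$. Finally, $n^{-1}\sum_{i\le n}\psi_i(\theta^*)\to0$ by (L3) and \eqref{basic}, and \eqref{qal} yields $\hth_n\to\theta^*$.
\end{proof}

\end{document}
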